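# When Viscosity Solutions Are Classical: Degenerate Control Problems of Reflected FBSDEs without Hörmander's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems of reflected forward-backward stochastic differential equations with degenerate, controlled diffusion. The generators have the form $\mathcal X_0+\sum\beta_i\mathcal X_i+\sum A_{ij}\mathcal X_i\mathcal X_j$, where only the Hölder coefficients $\beta,A$ depend on the control and $A$ has positive definite symmetric part. The vector fields $\mathcal X_i$ are $C^2$, $\mathcal X_0$ is Lipschitz, and no bracket or rank condition is imposed. For Lipschitz data and a driver that is Hölder in time, we prove that the value function is a classical solution along these fields in the continuation region. For a $C^{1,2}$ obstacle we obtain smooth fit and second derivative bounds up to the free boundary, again along the fields. The classical verification rule is then necessary and sufficient for optimality. Conversely, for smooth systems satisfying a constant rank assumption, this form of the generators is necessary for all Lipschitz solutions with Hölder running costs to be classical. Three examples are given.

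## 1. Introduction

Dynamic programming leads from a stochastic control problem to a Hamilton-Jacobi-Bellman (HJB, for short) equation, and a verification theorem leads back to an optimal control. If the equation has a classical solution, the rule is to minimize the Hamiltonian; see Yong, Zhou [25]. For uniformly nondegenerate noise, classical solutions are provided by the theorem of Evans [10] and Krylov [14].

For degenerate noise one works with viscosity solutions [7]. Verification theorems based on superdifferentials were given by Zhou, Yong, Li [26] and Gozzi, Święch, Zhou [12], and in infinite dimensions in [6, 22]. Liu, Hu, Wei [18] treated reflected forward-backward stochastic differential equations (FBSDEs, for short). Their first theorem assumes a $C^{1,2}$ solution. Their second assumes semiconcavity and Lipschitz continuity in time, which hold under the conditions of [4]. It also assumes an integral inequality and an identity between the process $Z$ and a supergradient. They leave open how to check these two conditions for a candidate feedback law.

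The classical rule only involves the derivatives that occur in the generators. This paper asks for which degenerate systems those derivatives exist and are continuous, even though the value function may be neither differentiable nor semiconcave.

Lions [17] bounded the second derivatives of semiconcave value functions in the nondegenerate directions. Dong, Kim [8] proved Schauder estimates in fixed coordinate directions. For noncommuting fields, the regularity theory has been developed mainly under Hörmander's condition; see [1, 11, 19, 20], and [13] for a Harnack inequality with a restricted ellipticity ratio.

Firstly, we show that no bracket condition is needed. Assume that the generators have the form described in the abstract, which is condition (S) below. Then every viscosity solution that is Lipschitz in space has Hölder continuous derivatives $\mathcal X_0W$, $\mathcal X_iW$, $\mathcal X_i\mathcal X_jW$ (Theorem 4.1). This applies to the value function in the continuation region. For $C^{1,2}$ obstacles, these derivatives stay bounded up to the free boundary (Theorem 4.2).

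Secondly, we characterize the systems with this property, for smooth coefficients, Hölder running costs and under a constant rank assumption (Theorem 4.3). The control must leave the range $\mathcal D$ of the diffusion unchanged, and it may move the Stratonovich drift only within $\mathcal D+[\mathcal D,\mathcal D]$. Hörmander's condition is neither necessary nor sufficient.

Thirdly, under (S) and the standard Lipschitz assumptions, a control is optimal if and only if it minimizes the classical Hamiltonian until the obstacle is reached (Theorem 5.1). The formula for $Z$ becomes a conclusion. We do not study the strong solvability of the closed-loop equation.

The proof compares the solution, at each scale, with a solution of a model equation on the free nilpotent group of step two. The Lipschitz bound makes all longer brackets negligible, whether or not they span. The lifting idea is due to Rothschild, Stein [20], and the iteration to Caffarelli [5] and Safonov [21]. For the model we use Bernstein's method. The first order computation parallels Baudoin, Garofalo [2], and the rotation used at second order is in the spirit of Krylov's quasiderivatives [15]. Positivity is propagated by barriers as in Bony [3].

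The paper is organized as follows. Section 2 formulates the problem. Section 3 treats the model equation. Section 4 contains the regularity theorems and their converse. Section 5 gives the verification theorem, and Section 6 the examples.

## 2. Preliminaries

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F$. Let $U\subset\mathbb R^m$ be compact and nonempty, and let $\mathcal U_{t,T}$ be the set of $U$-valued progressively measurable processes on $[t,T]$. For $u(\cdot)\in\mathcal U_{t,T}$, consider
$$dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dB(s),\qquad X(t)=x,$$
$$Y(s)=\Phi(X(T))+\int_s^Tf(r,X,Y,Z,u)\,dr-(K(T)-K(s))-\int_s^TZ\,dB,$$
$$Y(s)\le h(s,X(s)),\qquad \int_t^T\big(h(s,X(s))-Y(s)\big)\,dK(s)=0,$$
where $K$ is continuous and increasing with $K(t)=0$. We use the standing assumptions of [18].

**(H1).** $b,\sigma$ are continuous, and Lipschitz in $x\in\mathbb R^n$ uniformly in $(t,u)$.

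**(H2).** $f,\Phi,h$ are continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,u)$. Moreover, $\Phi\le h(T,\cdot)$.

The system has a unique square integrable solution [9]. Put $J(t,x;u(\cdot))=Y(t)$.

**Problem (RC)$_{t,x}$.** Find a control attaining $V(t,x):=\operatorname{ess\,inf}_{u(\cdot)}J(t,x;u(\cdot))$.

We write $\mathbf x=(t,x)$ and $\mathcal L^u=\partial_t+b\cdot D+\frac12\operatorname{tr}(\sigma\sigma^\top D^2)$. The continuation region is
$$\mathcal C=\{\mathbf x\in(0,T)\times\mathbb R^n:V(\mathbf x)<h(\mathbf x)\}.$$

**Lemma 2.1** ([24]; see also [4, 18]). *Under (H1) and (H2), $V$ is deterministic, continuous, and Lipschitz in $x$ uniformly in $t$. For every control, $V(s,X(s))\le Y(s)$ on $[t,T]$. Moreover, $V(T,\cdot)=\Phi$ and $V$ is a viscosity solution of*
$$\max\Big\{V-h,\ -\min_{u\in U}\big[\mathcal L^uV+f(\mathbf x,V,\sigma^\top DV,u)\big]\Big\}=0 .$$

Given $\Sigma_0,\dots,\Sigma_\ell:(0,T)\times\mathbb R^n\to\mathbb R^n$, put $\Sigma=(\Sigma_1,\dots,\Sigma_\ell)$ and, for $1\le i,j\le\ell$,
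$$\mathcal X_0=\partial_t+\Sigma_0\cdot D,\qquad \mathcal X_i=\Sigma_i\cdot D,\qquad \Sigma_{ij}=(D\Sigma_j)\Sigma_i .$$
We write $\mathcal XW=(\mathcal X_iW)_{i\ge1}$ and $\mathcal X^2W=(\mathcal X_i\mathcal X_jW)_{i,j\ge1}$. The latter matrix need not be symmetric. For nonsmooth $W$, these symbols denote derivatives along the flows $e^{s\mathcal X_i}$.

**(S).** (i) There are a locally Lipschitz $\Sigma_0$, fields $\Sigma_1,\dots,\Sigma_\ell\in C^2$, and continuous functions $\gamma\in\mathbb R^{\ell\times d}$, $\beta\in\mathbb R^\ell$, $A\in\mathbb R^{\ell\times\ell}$ of $(\mathbf x,u)$ such that
$$\sigma=\Sigma\gamma,\qquad b=\Sigma_0+\Sigma\beta+\sum A_{ij}\Sigma_{ij},\qquad A+A^\top=\gamma\gamma^\top>0 .$$

(ii) $A,\beta,\gamma$ are locally Hölder in $\mathbf x$, uniformly in $u$. The function $f/(1+|z|)$ is locally Hölder in $t$, uniformly in $(z,u)$ and in bounded $(x,y)$.

Under (S), $\mathcal L^u=\mathcal X_0+\beta\cdot\mathcal X+A:\mathcal X^2$, where the colon is the Frobenius product. The fields may vanish, change rank, and generate any Lie algebra.

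We also need three facts on uniformly parabolic equations. Time runs backward throughout, and $\mathcal M^-$ is Pucci's minimal operator.

**Lemma 2.2** ([14, 16, 23]). *Below, $c_0,\alpha_0,C>0$ depend only on the dimension and the ellipticity constants.*

(i) *Let $\phi\ge0$ be continuous and satisfy $\phi_t+\mathcal M^-(D^2\phi)\le\varepsilon$ in the viscosity sense in $(-2,5)\times\{|\xi|<2\}$, where $\varepsilon\ge0$. If $\phi\ge1$ on at least half of $[3,4]\times\{|\xi|\le1\}$, then $\phi\ge c_0-C\varepsilon$ on $[-1,2]\times\{|\xi|\le1\}$.*

(ii) *Let $G(\xi,p,M)$ be smooth, Lipschitz in $(p,M)$, concave and uniformly elliptic in $M$, with $|G_\xi|/(1+|p|+|M|)$ bounded. In a cylinder over an ellipsoid, the Cauchy-Dirichlet problem for $v_t+G(\xi,Dv,D^2v)=0$ with continuous data has a continuous solution that is smooth inside.*

(iii) *If $G=G(M)$ and the cylinder is $(-1,1)\times\{|\xi|<1\}$, then the parabolic $C^{2,\alpha_0}$ norm of $v$ on $\{|t|,|\xi|\le\frac12\}$ is at most $C(\sup|v|+|G(0)|)$.*

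## 3. Regularity Estimates: The Model Equation

No processes appear in Sections 3 and 4, so we reuse the letters $Y,Z,K,J$.

Let $\mathfrak{so}(\ell)$ be the space of antisymmetric matrices, and put $\xi\wedge k=\xi k^\top-k\xi^\top$. The group $\mathbb G=\mathbb R^\ell\times\mathfrak{so}(\ell)$ has points $g=(\xi,\zeta)$, with product and dilations
$$gg'=(\xi+\xi',\ \zeta+\zeta'+\tfrac12\xi\wedge\xi'),\qquad \delta_rg=(r\xi,r^2\zeta).$$
For $k\in\mathbb R^\ell$ and $J\in\mathfrak{so}(\ell)$, put
$$Z_J=J:\nabla_\zeta,\qquad Y_k=k\cdot\nabla_\xi+\tfrac12Z_{\xi\wedge k},\qquad R_k=Y_k-Z_{\xi\wedge k},$$
and abbreviate $Y_i=Y_{e_i}$, $R_i=R_{e_i}$. The fields $Y_k,Z_J$ are left invariant, and $[Y_k,Y_{k'}]=Z_{k\wedge k'}$. The fields $R_k,Z_J$ commute with all left invariant fields. The antisymmetric part of $Y^2w=(Y_iY_jw)$ is $\nabla_\zeta w$.

A *polynomial* will mean a function
$$P(t,g)=p_0+qt+p\cdot\xi+M:\mathsf S(g),\qquad \mathsf S(g)=\tfrac12\xi\xi^\top+\zeta .$$
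It satisfies $Y_jP=p_j+\sum_i\xi_iM_{ij}$ and $Y^2P=M$.

Fix $0<\lambda\le\Lambda$. A constant is *universal* if it depends only on $\ell,\lambda,\Lambda$. Let $\mathcal K$ be the class of concave, $\Lambda$-Lipschitz functions $F$ on $\mathbb R^{\ell\times\ell}$ such that $F(M+S)\ge F(M)+\lambda\operatorname{tr}S$ for all symmetric $S\ge0$. Write $M^s,M^a$ for the symmetric and antisymmetric parts of $M$. If $F\in\mathcal K$ and $F(0)=0$, the choice $S=cI-M^s$ shows that
$$M^s\le cI,\quad |M^a|\le c,\quad F(M)\ge-c\quad\Longrightarrow\quad|M|\le Cc.\tag{3.1}$$

An *admissible operator* is $L=\partial_t+A(t,g):Y^2+\epsilon\Delta_\zeta$ with $|A|\le\Lambda$, $a:=A^s\ge\lambda I$ and $0<\epsilon\le1$. Put
$$\Gamma(\phi,\psi)=aY\phi\cdot Y\psi+\epsilon\nabla_\zeta\phi:\nabla_\zeta\psi,\qquad\Gamma(\phi)=\Gamma(\phi,\phi).$$
Let $N=|\xi|^2+\iota^2|\zeta|^2$ with $\iota=\lambda/(2\Lambda)$. Since $L\zeta=A^a$ and $\xi\cdot YN=2|\xi|^2$, we have on $\{N\le1\}$
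$$\lambda\le LN\le C,\qquad |YN|\ge2|\xi|,\qquad|R_kN|\le C|k||\xi|.\tag{3.2}$$

Put $\mathbb B_r=\delta_r\{N\le1\}$ and $Q_r=[-r^2,r^2]\times\mathbb B_r$. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a function $w$ with $|w|\le1$, smooth inside $Q_1$, which solves
$$w_t+F(Y^2w)+\epsilon\Delta_\zeta w=0\tag{3.3}$$
for some smooth $F\in\mathcal K$ with $F(0)=0$. The rescaled function $w(t_1+\rho^2t,g_1\delta_\rho g)$ solves an equation of the same class with parameter $\epsilon/\rho^2$.

**Lemma 3.1.** *Every $\epsilon$-solution satisfies, on $Q_{1/2}$ and with a universal $C$,*
$$|w_t|+|Yw|+|Y^2w|\le C,\qquad\nabla_\zeta^2w\le CI .$$

*Proof.* Let $L$ be the admissible operator with $A=F'(Y^2w)$, and let $\mathcal R=R_k+Z_J$. Differentiation of (3.3) and concavity of $F$ give
$$Lw\le0,\qquad Lw_t=L\mathcal Rw=0,\qquad L\mathcal R^2w\ge0,\qquad|LY_iw|\le C|Y\nabla_\zeta w|.$$
In each step, $\chi$ is a cutoff with values in $[0,1]$. It equals $1$ near $Q_{1/2}$ and is supported where the preceding step applies.

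*Step 1: first derivatives.* Let $I_0=\Gamma(w)$. Let $I_1$ and $I_2$ be the sums of $\Gamma$ over the components of $Yw$ and of $\nabla_\zeta w$, respectively. Then $I_1\ge\lambda|\nabla_\zeta w|^2$ and $I_2\ge\lambda|Y\nabla_\zeta w|^2$. Hence
$$L(\chi^4|\nabla_\zeta w|^2)\ge\chi^4I_2-C_1\chi^2I_1,$$
$$L(\chi^2|Yw|^2)\ge\chi^2I_1-C\chi^2\sqrt{I_0I_2}-CI_0,\qquad L(1-w)^2\ge2I_0 .$$
So $\chi^4|\nabla_\zeta w|^2+C_1\chi^2|Yw|^2+C_2(1-w)^2$ is a subsolution for large $C_2$. The maximum principle bounds $Yw$ and $\nabla_\zeta w$.

*Step 2: the time derivative.* Now $\Pi=|Rw|^2+|\nabla_\zeta w|^2$ is bounded. Let $I_3$ be the sum of $\Gamma$ over the components of $Rw$ and $\nabla_\zeta w$. Then
$$L\Pi=2I_3,\qquad\Gamma(\Pi)\le CI_3,\qquad|Y^2w|+|Y\nabla_\zeta w|+\epsilon|\nabla^2_\zeta w|\le C(1+\sqrt{I_3}).\tag{3.4}$$
By (3.3), $w_t^2\le C(1+I_3)$. Since $L(\chi^2w_t^2)\ge-Cw_t^2$, the function $\chi^2w_t^2+C(\Pi+t)$ is a subsolution for large $C$. This bounds $w_t$.

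*Step 3: second derivatives.* For frozen $(k,J)$, let $H[k,J]=(Y_k+Z_J)^2w$. With $\nu\in(0,1]$ to be chosen, put
$$\mu=\max_{(k,J)\ne0}\frac{H[k,J]}{|J|^2+\nu\chi^2|k|^2}.$$
The function $\chi^4\mu$ tends to $0$ where $\chi$ does. Let $m_*$ be the maximum of $\chi^4\mu+\Pi$ on the support of $\chi$. It suffices to bound $\chi^4\mu$ at a maximum point, so assume $\chi^4\mu\ge1$ there. By a left translation, which also transports $\chi$, $\Pi$ and (3.4), assume that this point has $g=0$.

Take a maximizing pair with $|J|^2+\nu\chi^2|k|^2=1$. Stationarity in $k$ gives $\nu\chi^2\mu|k|^2=Y_k^2w+Y_kZ_Jw$. Hence
$$|k|^2\le\nu^{-1}\chi^{-2},\qquad\mu|k|^2\le C_\nu\chi^{-4}(1+\sqrt{I_3}).\tag{3.5}$$

Let $\tau\ge1$ and $\mathsf m=-\tau Ja^{-1}$, with $a$ evaluated at the maximum point. We extend the maximizing pair by setting $\tilde H=H[k+\mathsf m\xi,\ J-\xi\wedge k]$. With $\mathcal R=R_k+Z_J$, the commutation rules give
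$$\tilde H=\mathcal R^2w+\sum_i(\mathsf m\xi)_i\big(2Y_i\mathcal Rw+Z_{e_i\wedge k}w\big)+\sum_{i,j}(\mathsf m\xi)_i(\mathsf m\xi)_jY_iY_jw .$$
At the maximum point, $L((\mathsf m\xi)_i\phi)=-2\tau\sum_jJ_{ij}Y_j\phi$ for any $\phi$. Also $\sum J_{ij}Y_jY_i=-Z_J$ and $Z_J\mathcal Rw=\mu-Y_k^2w-Y_kZ_Jw$. Therefore
$$L\tilde H\ge4\tau\mu-C(\tau|k|^2+\tau^2)(1+\sqrt{I_3}).\tag{3.6}$$

On the other hand, $\tilde H\le(m_*-\Pi)\mathcal B$ near the point, with equality at it, where
$$\mathcal B=\chi^{-4}\big(|J-\xi\wedge k|^2+\nu\chi^2|k+\mathsf m\xi|^2\big).$$
At the point, $\mathcal B=\chi^{-4}$, and direct differentiation gives
$$|L\mathcal B|/\mathcal B+\Gamma(\mathcal B)/\mathcal B^2\le C(\chi^{-2}+\nu\chi^2\tau^2+|k|^2).$$
We also have $2|\Gamma(\Pi,\mathcal B)|\le I_3\mathcal B+C\Gamma(\mathcal B)/\mathcal B$ and $m_*-\Pi=\chi^4\mu\ge1$. It follows that
$$L\tilde H\le-\chi^{-4}I_3+C_0\mu\,(\chi^{-2}+\nu\chi^2\tau^2+|k|^2),\tag{3.7}$$
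where $C_0\ge1$ is independent of $\nu$ and $\tau$.

Choose $\nu=C_0^{-2}$, and $\tau=C_0\chi^{-2}$ at the maximum point. Then (3.5)–(3.7) yield
$$2\tau\mu+\chi^{-4}I_3\le C\chi^{-4}(1+\sqrt{I_3}),$$
so $\chi^4\mu\le C$. Thus $\nabla^2_\zeta w\le CI$ and $(Y^2w)^s\le CI$ on $Q_{1/2}$. Now (3.3) gives $F(Y^2w)\ge-C$, and (3.1) bounds $Y^2w$. ∎

**Lemma 3.2.** *Let $w$ be an $\epsilon$-solution and $\omega(\rho)=\operatorname{diam}\nabla_\zeta w(Q_\rho)$. Then $\omega(\rho)\le C\rho^{\alpha_1}$ for $\sqrt\epsilon\le\rho\le\frac12$, with universal $C,\alpha_1>0$.*

*Proof. Step 1.* We find universal $K,\bar R,c$ with the following property. Let $\psi\ge0$ be smooth with $L\psi=0$ in $Q_{\bar R}$, where $L$ is admissible. Suppose that $\psi\ge1$ on $\mathcal A\times\{|\zeta-\zeta_0|\le K\}$, where $|\zeta_0|=16K$ and $\mathcal A$ fills at least half of $[3,4]\times\{|\xi|\le1\}$. Then $\psi\ge c$ on $Q_1$. We take $\bar R$ so large that $Q_{\bar R}$ contains all the sets used below.

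Put
$$\phi(t,\xi)=\min\Big\{1,\ \min_{|\zeta-\zeta_0|\le K}\big(\psi+K^{-2}|\zeta-\zeta_0|^2\big)\Big\}.$$
Where $\phi<1$, the inner minimum is attained in the open ball. There $L(K^{-2}|\zeta-\zeta_0|^2)\le C/K$ for $|\xi|\le2$. Hence $\phi_t+\mathcal M^-(D^2\phi)\le C/K$ in the viscosity sense. For large $K$, Lemma 2.2(i) gives
$$\psi\ge c_0/2\quad\text{on }[-1,2]\times g_0\mathbb B_1,\qquad g_0=(0,\zeta_0).$$

Let $(t_1,g_1)\in Q_1$. Choose a universal $s_0\le1$ such that $LN\le1/(2s_0)$ on $\mathbb B_1$. Join $g_1$ to $g_0$ during $[t_1,t_1+s_0]$ by a smooth curve $\pi$ with $\dot\pi=Y_{k(t)}(\pi)$ and $|k(t)|\le C$. Put
$$\varrho(t,g)=\frac12+\frac{t-t_1}{2s_0}-N(g'),\qquad g'=(\xi',\zeta')=\pi(t)^{-1}g .$$
We have $\partial_t[N(g')]=-(R_{k(t)}N)(g')$. So (3.2) gives $L\varrho\ge-C|\xi'|$ and $\Gamma(\varrho)\ge4\lambda|\xi'|^2$ in the tube $\{\varrho\ge0\}$.

For large $C'$, the function $\frac{c_0}2e^{C'(t-t_1-s_0)}\varrho^2$ is therefore a subsolution in the tube. It lies below $\psi$ on the lateral and terminal boundary. The maximum principle gives $\psi(t_1,g_1)\ge c$.

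*Step 2.* Let $\sqrt\epsilon\le\rho\le1/(2\bar R)$, and suppose $\omega(\bar R\rho)\ge C_3\rho^2$ with $C_3$ large. Put
$$v=\frac{w(\rho^2t,\delta_\rho g)}{\rho^2\,\omega(\bar R\rho)}.$$
Then $\nabla_\zeta v(Q_{\bar R})$ has diameter $1$, and Lemma 3.1 gives $\nabla^2_\zeta v\le K(17K)^{-2}I$.

For a unit $J$, let $[m_-,m_+]$ be the range of $Z_Jv$ on $Q_{\bar R}$, and suppose $m_+-m_-\ge\frac12$. After replacing $J$ by $-J$ if necessary, $Z_Jv(t,\xi,0)\ge m_-+\frac14$ on a set $\mathcal A$ as in Step 1. For $|\zeta+16KJ|\le K$, semiconcavity gives
$$\big(\nabla_\zeta v(t,\xi,\zeta)-\nabla_\zeta v(t,\xi,0)\big):\zeta\le K,$$
and hence $Z_Jv(t,\xi,\zeta)\ge Z_Jv(t,\xi,0)-\frac18$. So Step 1 applies to $\psi=8(Z_Jv-m_-)$.

For every unit $J$, the oscillation of $Z_Jv$ on $Q_1$ is thus at most $\max\{\frac12,1-\frac c8\}=:1-c'$. We conclude that
$$\omega(\rho)\le\max\{(1-c')\,\omega(\bar R\rho),\ C_3\rho^2\}.$$
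Iteration from $\omega(\frac12)\le C$ completes the proof. ∎

**Proposition 3.1.** *For every $\kappa>0$ there are $\theta\in(0,\frac14)$ and $\epsilon_0>0$, depending only on $\kappa,\ell,\lambda,\Lambda$, with the following property. For each $\epsilon$-solution with $\epsilon\le\epsilon_0$, there is a polynomial with universally bounded coefficients such that*
$$q+F(M)=0,\qquad|w-P|\le\kappa\theta^2\ \text{ on }Q_\theta .$$

*Proof.* Let $J_0=\nabla_\zeta w(0)$ and $l=w(0)+Yw(0)\cdot\xi+J_0:\zeta$. For $\sqrt\epsilon\le\rho\le\frac14$, put $\hat w=\rho^{-2}(w-l)(\rho^2t,\delta_\rho g)$ on the box $\{|t|,|\xi|,|\zeta|\le1\}$. Lemmas 3.1 and 3.2 give
$$|\hat w|\le C,\qquad|\hat w(t,\xi,\zeta)-\hat w(t,\xi,0)|\le\bar\omega:=C\rho^{\alpha_1}.$$
Let $v(t,\xi)$ solve $v_t+F(J_0+D^2v)=0$ with data $\hat w(t,\xi,0)$ on $\{t=1\}\cup\{|\xi|=1\}$. Then $L(\hat w-v)=0$ for an admissible $L$. For large $C$, the two functions
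$$\pm(\hat w-v)-2\bar\omega|\zeta|^2-C\bar\omega(1-t)$$
are strict subsolutions. Neither has a maximum on $\{|\zeta|=1\}$, since the value at $\zeta=0$ is larger. Hence $|\hat w-v|\le C\bar\omega$.

By Lemma 2.2(iii), the Taylor polynomial $P_1$ of $v$ at the origin satisfies
$$|\hat w-P_1|\le C\vartheta^{2+\alpha_0}+C\rho^{\alpha_1}\quad\text{on }Q_\vartheta$$
for small $\vartheta$. Choose $\vartheta$, and then $\rho$, so that the right side is at most $\kappa\vartheta^2$. Take $\theta=\vartheta\rho$, $\epsilon_0=\rho^2$ and $P=l+\rho^2P_1(t/\rho^2,\xi/\rho)$. ∎

**Lemma 3.3.** *There is a universal $C_*\ge1$ with the following property. Let $F\in\mathcal K$, $F(0)=0$ and $q+F(M)=0$. If $P\le\varepsilon$ on $Q_r$ and $P(0)\ge-\varepsilon$, then $|P|\le C_*\varepsilon$ on $Q_r$.*

*Proof.* By scaling, let $r=1$. Evaluate $P-p_0\le2\varepsilon$ at $(\pm1,0,0)$, $(0,0,\pm\zeta)$ and $(0,\pm\xi,0)$ with $|\xi|=|\zeta|=1$. This gives $|q|,|M^a|\le2\varepsilon$ and $M^s\le4\varepsilon I$. By (3.1), $|M|\le C\varepsilon$. Then $|p|\le C\varepsilon$ as well. ∎

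From now on, $\kappa=1/(6C_*)$ and $\theta$ is given by Proposition 3.1.

## 4. Regularity of Viscosity Solutions

Let $O\subset\mathbb R^{1+n}$ be open, with $\Sigma_0$ locally Lipschitz and $\Sigma_1,\dots,\Sigma_\ell\in C^2$ on $O$. Consider
$$\mathcal G\varphi=\mathcal X_0\varphi+\mathcal F(\mathbf x,\mathcal X\varphi,\mathcal X^2\varphi).$$

**(F).** On each compact subset of $O$ there are $\lambda,\Lambda,C>0$ and $\bar\alpha\in(0,\frac14]$ such that $\mathcal F(\mathbf x,p,\cdot)\in\mathcal K$ and
$$|\mathcal F(\mathbf x,p,M)-\mathcal F(\mathbf x',p',M)|\le C|p-p'|+C|\mathbf x-\mathbf x'|^{2\bar\alpha}(1+|p|+|M|).$$

The inequality $|\mathcal GW|\le c$ is understood in the viscosity sense: $\mathcal G\varphi\ge-c$ at local maxima of $W-\varphi$, and $\mathcal G\varphi\le c$ at local minima.

**Remark 4.1.** Let $W$ be continuous and locally Lipschitz in $x$, with $\mathcal GW$ locally bounded. Then $W$ is locally $\frac12$-Hölder in $t$. Indeed, for $t\le t_1$ compare $W$ with
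$$W(t_1,x_1)\pm\big[C\varepsilon+C\varepsilon^{-1}|x-x_1|^2+C'\varepsilon^{-1}(t_1-t)\big]$$
and optimize in $\varepsilon\le1$. This uses only the bound $|\mathcal F|\le C(1+|p|+|M|)$.

### 4.1. Approximation by the Model

In this subsection $\mathbf x_0=(t_0,x_0)$ ranges over a compact subset of $O$. Near this set, $W$ is assumed Lipschitz in $x$ and $\frac12$-Hölder in $t$. All constants are uniform in $\mathbf x_0$. Define
$$\psi(s,g)=x_0+s\Sigma_0(\mathbf x_0)+\Sigma(\mathbf x_0)\xi+\sum\mathsf S_{ij}(g)\Sigma_{ij}(\mathbf x_0),\qquad\Psi(s,g)=(t_0+s,\psi(s,g)).$$
On the space of triples $(t_0+s,x,g)$, put $e=x-\psi(s,g)$ and $\tilde{\mathcal X}_i=\mathcal X_i+Y_i$. Then
$$\tilde{\mathcal X}_je=\Sigma_j(\mathbf x)-\Sigma_j(\mathbf x_0)-\sum_i\xi_i\Sigma_{ij}(\mathbf x_0),$$
$$\tilde{\mathcal X}_i\tilde{\mathcal X}_je=\Sigma_{ij}(\mathbf x)-\Sigma_{ij}(\mathbf x_0),\qquad\mathcal X_0e=\Sigma_0(\mathbf x)-\Sigma_0(\mathbf x_0).$$
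For $(s,g)\in Q_r$ and $|e|\le r^3$, Taylor's formula gives
$$|\tilde{\mathcal X}e|\le Cr^2,\qquad|\tilde{\mathcal X}^2e|+|\mathcal X_0e|\le Cr.\tag{4.1}$$
Let $\mathcal N_r$ be the set of the corresponding points $(t_0+s,x)$. We call a polynomial *balanced* if $q+\mathcal F(\mathbf x_0,p,M)=0$.

**Lemma 4.1.** *For each $\eta\in(0,1)$ there is $r_*>0$ with the following property. Let $r\le r_*$, let $P$ be balanced, and let $E\ge(1+|p|+|M|)r^{2+\bar\alpha}$. Suppose that*
$$|W\circ\Psi-P|\le E\ \text{ on }Q_r,\qquad|\mathcal GW|\le\frac{\eta E}{4r^2}\ \text{ on }\mathcal N_r .$$
*Put*
$$v(t,g)=E^{-1}(W\circ\Psi-P)(r^2t,\delta_rg),\qquad F_0(M')=\frac{r^2}E\Big[q+\mathcal F\Big(\mathbf x_0,p,M+\frac E{r^2}M'\Big)\Big].$$
*Then there is an $r^{33}$-solution $w$, for some $F$ with $|F-F_0|\le r$, such that $|v-w|\le\eta$ on $Q_{1/2}$.*

*Proof. Step 1: construction.* Obtain $F$ by mollifying $F_0$ and subtracting a constant. Let $w$ solve (3.3) in $Q_1$ with $\epsilon=r^{33}$ and boundary data $v$. It exists by Lemma 2.2(ii), and $|w|\le1$.

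The $\frac12$-Hölder seminorm of $v$ is at most $Cr^{-3}$. Extend $v$ and mollify it at scale $r^8$. The result $v^*$ satisfies $|v-v^*|\le Cr$, and its derivatives of order one and two are bounded by $Cr^{-15}$.

Put $\varrho=1-N$. By (3.2), the functions $v^*\pm C(r+r^{-15}(1-t))$ and $v^*\pm C(r+r^{-15}\varrho)$ are barriers. Hence
$$|v-w|\le Cr\quad\text{where }\min\{1-t,\varrho\}\le r^{16}.\tag{4.2}$$

On $\Omega=\{t>-\frac12,\ \min\{1-t,\varrho\}\ge r^{16}\}$, put
$$\mathsf D=\frac1{1-t}+\frac1\varrho+\frac{|YN|^2}{\varrho^2}\in[1,Cr^{-32}].$$
For $g,g'\in\mathbb B_1$ and $\rho\le1$, we have $N(g\delta_\rho g')\le N(g)+\rho|YN(g)|+C\rho^2$. So the translate of $Q_\rho$ centered at $(t,g)$ lies inside $Q_1$ when $\rho=c\mathsf D^{-1/2}$. Since $\epsilon\le\rho^2$ for small $r$, Lemma 3.1 gives $|Yw|+|Y^2w|\le C\mathsf D$ on $\Omega$.

Finally, define on $\Omega$
$$\Theta=r^{\bar\alpha/2}\Big[\log\frac{1-t}{r^{16}}+\log\frac\varrho{r^{16}}+\frac1{t+1/2}\Big]+\frac\eta4(1-t)\ge0 .$$
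Then $|Y\Theta|+|Y^2\Theta|\le C\mathsf D$. By (3.2), every admissible $L$ satisfies
$$L\Theta\le-cr^{\bar\alpha/2}\mathsf D-\eta/4.\tag{4.3}$$

*Step 2: comparison.* Put
$$\varphi(t_0+s,x,g)=P(s,g)+E(w+\Theta)(s/r^2,\delta_{1/r}g)+Er^{\bar\alpha-6}|e|^2 .$$
The function $W-\varphi$ attains its maximum over $\{(s/r^2,\delta_{1/r}g)\in\Omega,\ |e|\le r^3\}$. The maximum is not on $\{|e|=r^3\}$. Indeed, moving $x$ from there to $\psi(s,g)$ changes $W$ by at most $Cr^3$, which is less than $Er^{\bar\alpha}$.

Suppose that it is attained at an interior point $(\mathbf x,\hat g)$. We claim that there
$$\mathcal X_0\varphi+\mathcal F(\mathbf x,\tilde{\mathcal X}\varphi,\tilde{\mathcal X}^2\varphi)+\epsilon r^2\Delta_\zeta\varphi\ge-\frac{\eta E}{4r^2}.\tag{4.4}$$
Since $W$ does not depend on $g$, we have $D_g\varphi=0$ and $D_g^2\varphi\ge0$. Add $\varepsilon|g-\hat g|^2$ to $\varphi$. The local minimum $\varphi^\flat=\min_g\varphi$ is then smooth, by the implicit function theorem, and $W-\varphi^\flat$ has a local maximum at $\mathbf x$.

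Moreover, $\varphi-\varphi^\flat$ has a local minimum at $(\mathbf x,\hat g)$. So its first derivatives vanish, and $\tilde{\mathcal X}^2(\varphi-\varphi^\flat)$ is symmetric and nonnegative. The viscosity inequality for $\varphi^\flat$ now gives (4.4) as $\varepsilon\to0$.

Multiply (4.4) by $r^2/E$. By (4.1), the term containing $|e|^2$ contributes at most $Cr^{\bar\alpha}$. We also have
$$|\mathbf x-\mathbf x_0|\le Cr,\qquad|\tilde{\mathcal X}\varphi-p|\le Cr|M|+C\frac Er\mathsf D,\qquad|\tilde{\mathcal X}^2\varphi|\le|M|+C\frac E{r^2}\mathsf D .$$
By (F), replacing the first two arguments of $\mathcal F$ by $(\mathbf x_0,p)$ costs at most $Cr^{\bar\alpha}\mathsf D$. Replacing $F_0$ by $F$ costs at most $r$. Subtracting (3.3), we get
$$L\Theta+Cr^{\bar\alpha}\mathsf D\ge-\eta/4$$
for an admissible $L$. This contradicts (4.3) for small $r$.

The maximum is therefore attained where (4.2) applies, and it is at most $CEr^{1-\bar\alpha}$. Taking $e=0$, we obtain on $Q_{1/2}$
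$$v-w\le\Theta+Cr^{1-\bar\alpha}\le\tfrac5{16}\eta+Cr^{\bar\alpha/2}|\log r|\le\eta .$$
The lower bound follows by reversing the signs of $\Theta$ and of the last term in $\varphi$. ∎

Fix $\alpha\in(0,\bar\alpha]$ with $\theta^\alpha\ge\frac12$. It depends only on $\ell,\lambda,\Lambda,\bar\alpha$.

**Lemma 4.2.** *There are $r_*,C>0$ with the following property. Let $r_0\le r_*$ and $\mathcal GW=0$ on $\mathcal N_{r_0}$. Let $P^0$ be balanced, with $1+|p^0|+|M^0|\le K$ and $|W\circ\Psi-P^0|\le Kr_0^2$ on $Q_{r_0}$. Then there is a balanced $P$ with $|p-p^0|\le CKr_0$, $|M|\le CK$ and*
$$|W\circ\Psi-P|\le CKr^2(r/r_0)^\alpha\quad\text{on }Q_r,\qquad r\le r_0 .$$

*Proof.* Put $r_j=\theta^jr_0$ and $E_j=Kr_j^2\theta^{j\alpha}$. We construct balanced $P^j$ such that, on $Q_{r_j}$,
$$|W\circ\Psi-P^j|\le E_j,\qquad|P^{j+1}-P^j|\le CE_j .$$
The second bound gives $|p^{j+1}-p^j|\le CE_j/r_j$ and $|M^{j+1}-M^j|\le CE_j/r_j^2$. Hence $1+|p^j|+|M^j|\le C'K$ at every stage. The lower bound on $E_j$ required in Lemma 4.1 then holds if $C'r_*^{\bar\alpha}\le1$.

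Given $P^j$, apply Lemma 4.1 with $\eta=\kappa\theta^2$, and then Proposition 3.1. We obtain a polynomial $P'$ with $|v-P'|\le2\kappa\theta^2$ on $Q_\theta$.

The polynomial $P^j+E_jP'(s/r_j^2,\delta_{1/r_j}g)$ fails to be balanced by at most $CE_j/r_j$. Correct its coefficient $q$ to obtain $P^{j+1}$. For small $r_*$, the error on $Q_{r_{j+1}}$ is at most
$$(2\kappa+Cr_j)\theta^2E_j\le\tfrac12\theta^2E_j\le E_{j+1}.$$
The limit $P=\lim P^j$ has the stated properties. ∎

### 4.2. The Main Theorems

**Theorem 4.1.** *Let $\Sigma_0$ be locally Lipschitz, let $\Sigma_1,\dots,\Sigma_\ell\in C^2$, and assume (F). Let $W$ be a continuous viscosity solution of $\mathcal GW=0$ in $O$ that is locally Lipschitz in $x$.*

*Then $\mathcal X_0W$, $\mathcal XW$ and $\mathcal X^2W$ exist everywhere in $O$, are locally Hölder continuous in $(t,x)$, and satisfy the equation pointwise. Locally uniformly in $\mathbf x_0$, for small $r$ and $(s,g)\in Q_r$,*
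$$\big|W(\Psi(s,g))-\big[W+s\,\mathcal X_0W+\xi\cdot\mathcal XW+\mathsf S(g):\mathcal X^2W\big](\mathbf x_0)\big|\le Cr^{2+\alpha}.\tag{4.5}$$

*Proof.* By Remark 4.1, Lemma 4.2 applies with $P^0=W(\mathbf x_0)-s\mathcal F(\mathbf x_0,0,0)$, a fixed $r_0$ and a large $K$. It gives balanced polynomials $P_{\mathbf x_0}$ with $|W\circ\Psi-P_{\mathbf x_0}|\le Cr^{2+\alpha}$ on $Q_r$.

The map $\Psi$ is Lipschitz in its base point. Hence
$$|P_{\mathbf x}-P_{\mathbf x'}|\le Cr^{2+\alpha}+C|\mathbf x-\mathbf x'|^{1/2}\quad\text{on }Q_r .$$
The choice $r=|\mathbf x-\mathbf x'|^{1/6}$ shows that the coefficients are Hölder continuous.

It remains to identify them. The point $e^{s\mathcal X_0}\mathbf x_0$ differs from $\Psi(s,0)$ by $O(s^2)$ in the space variable only. So $\mathcal X_0W=q$.

Similarly, for $|\mu|,|\rho|\le r$, the point $e^{\mu\mathcal X_j}e^{\rho\mathcal X_i}\mathbf x_0$ differs from $\Psi(0,(\rho e_i,0)(\mu e_j,0))$ by $O(r^3)$ in space. Thus
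$$W(e^{\mu\mathcal X_j}e^{\rho\mathcal X_i}\mathbf x_0)=W(\mathbf x_0)+\rho p_i+\mu p_j+\tfrac12\rho^2M_{ii}+\rho\mu M_{ij}+\tfrac12\mu^2M_{jj}+O(r^{2+\alpha}).$$
Taking $\mu=0$ gives $\mathcal X_iW=p_i$. Now subtract the formulas for $\mu=\pm\rho$, and compare with the expansion based at $e^{\rho\mathcal X_i}\mathbf x_0$. We get
$$p_j(e^{\rho\mathcal X_i}\mathbf x_0)=p_j(\mathbf x_0)+\rho M_{ij}+O(|\rho|^{1+\alpha}),$$
that is, $\mathcal X_i\mathcal X_jW=M_{ij}$. ∎

**Theorem 4.2.** *Assume (H1), (H2) and (S).*

(i) *In $\mathcal C$, the derivatives $\mathcal X_0V,\mathcal XV,\mathcal X^2V$ exist and are locally Hölder continuous, and (4.5) holds. Moreover, $\min_{u\in U}\mathcal H(\mathbf x,u)=0$ at every $\mathbf x\in\mathcal C$, where*
$$\mathcal H(\mathbf x,u):=\mathcal X_0V+\beta\cdot\mathcal XV+A:\mathcal X^2V+f(\mathbf x,V,\gamma^\top\mathcal XV,u).$$

(ii) *Suppose also that $h\in C^{1,2}$. Then $\mathcal XV$ exists and is locally Hölder continuous in $(0,T)\times\mathbb R^n$, and it equals $\mathcal Xh$ where $V=h$. The derivatives $\mathcal X_0V$ and $\mathcal X^2V$ are bounded on the intersection of $\mathcal C$ with any compact subset of $(0,T)\times\mathbb R^n$.*

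*Proof.* Take
$$\mathcal F(\mathbf x,p,M)=\min_{u\in U}\big[A:M+\beta\cdot p+f(\mathbf x,V(\mathbf x),\gamma^\top p,u)\big].$$
By Lemma 2.1, $\mathcal GV\ge0$ everywhere and $\mathcal GV=0$ in $\mathcal C$.

(i) By Remark 4.1, $V$ is locally Hölder in $\mathcal C$. Hence (F) holds there, and Theorem 4.1 applies.

(ii) A function touching $V$ from below at a contact point also touches $h$ from below. So $\mathcal GV$ is locally bounded in $(0,T)\times\mathbb R^n$. Thus Remark 4.1, (F) and Section 4.1 apply in this whole set.

Let $P$ be the balanced polynomial with $p_0=h(\mathbf x_0)$, $p=\mathcal Xh(\mathbf x_0)$ and $M=0$. Put $\eta=\kappa\theta^2/8$, fix a small $r_0$, and let $r_j=\theta^jr_0$ and $E_j=Kr_j^2$. Choose $K\ge1+|p|$ so large that
$$|\mathcal GV|\le\eta K/4\ \text{ on }\mathcal N_{r_0},\qquad|h\circ\Psi-P|\le\eta Kr^2\ \text{ on }Q_r\quad(r\le r_0),$$
and so that the following holds for $j=0$:
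$$|V\circ\Psi-P|\le E_j\quad\text{on }Q_{r_j}.\tag{4.6}$$
Assume (4.6) for some $j$, and take $v,w$ from Lemma 4.1. Since $V\le h$, we have $v\le\eta$.

*Case (a):* $(h-V)(\mathbf x_0)\le8\eta E_j$. Then $v(0)\ge-\kappa\theta^2$. Proposition 3.1 gives $P'$ with $|v-P'|\le2\kappa\theta^2$ on $Q_\theta$. Lemma 3.3, with $\varepsilon=3\kappa\theta^2$, yields
$$|v|\le(2+3C_*)\kappa\theta^2\le\theta^2\quad\text{on }Q_\theta .$$
So (4.6) holds for $j+1$.

*Case (b):* $(h-V)(\mathbf x_0)>8\eta E_j$. Then $w(0)<-7\eta$. By Lemma 3.1, $w<-6\eta$ on $Q_c$ for a universal $c$. Hence $(V-h)\circ\Psi<-4\eta E_j$ on $Q_{cr_j}$.

Since $V-h$ is Lipschitz in $x$, it follows that $\mathcal N_{cr_j}\subset\mathcal C$, provided $r_0$ is small. Lemma 4.2 now applies at radius $cr_j$ with constant $K/c^2$. It bounds $\mathcal X^2V(\mathbf x_0)$ and $\mathcal X_0V(\mathbf x_0)$ independently of $j$, and gives $|\mathcal XV-\mathcal Xh|(\mathbf x_0)\le Cr_j$.

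At a contact point, Case (a) occurs for all $j$. At a point of $\mathcal C$, Case (b) eventually occurs. In both situations,
$$|V\circ\Psi-V(\mathbf x_0)-\bar p\cdot\xi|\le Cr^2\quad\text{on }Q_r,\qquad r\le r_0,$$
with $\bar p=\mathcal Xh(\mathbf x_0)$ at contact points. As in the proof of Theorem 4.1, $\bar p=\mathcal XV(\mathbf x_0)$, and $\bar p$ is Hölder continuous in $\mathbf x_0$. ∎

### 4.3. Necessity of the Structure Condition

Let $b,\sigma$ be $C^\infty$ in $\mathbf x\in O$, with all derivatives continuous in $(\mathbf x,u)$. Let $\sigma_k$ be the columns of $\sigma$. Put
$$\mathcal D^u=\operatorname{span}\{\sigma_k\},\qquad\mathcal D_2^u=\operatorname{span}\{\sigma_k,[\sigma_k,\sigma_l]\},\qquad\bar b=b-\tfrac12\sum_k(D\sigma_k)\sigma_k .$$

**Definition 4.1.** The system is *regularizing* in $O$ if the following holds for every open $O'\subset O$ and every continuous $f(\mathbf x,u)$ that is locally Hölder in $\mathbf x$, uniformly in $u$. If $W$ is a continuous viscosity solution of $\min_u[\mathcal L^uW+f]=0$ in $O'$ and is locally Lipschitz in $x$, then the distribution $\mathcal L^uW$ is a continuous function for each $u\in U$.

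**Theorem 4.3.** *Let $b,\sigma$ be as above. Suppose that, for one $u_0\in U$, the spaces $\mathcal D^{u_0}$ and $\mathcal D_2^{u_0}$ have constant dimension in $O$. Then the system is regularizing if and only if, for all $(\mathbf x,u)\in O\times U$,*
$$\text{(a)}\ \ \mathcal D^u(\mathbf x)=\mathcal D^{u_0}(\mathbf x),\qquad\text{(b)}\ \ \bar b(\mathbf x,u)-\bar b(\mathbf x,u_0)\in\mathcal D_2^{u_0}(\mathbf x).$$

The dimension assumption always holds near each point of an open dense set.

*Proof. Step 1: sufficiency.* Choose locally a basis $\Sigma_1,\dots,\Sigma_\ell$ of $\mathcal D^{u_0}$ among the columns of $\sigma(\cdot,u_0)$. Under (a), $\sigma=\Sigma\gamma$ with $\gamma$ smooth and of rank $\ell$. Hence
$$\mathcal L^u=\partial_t+\bar b\cdot D+\beta\cdot\mathcal X+\tfrac12\gamma\gamma^\top:\mathcal X^2\tag{4.7}$$
with $\beta$ smooth. If $\mathcal D^{u_0}=\{0\}$, take $\ell=1$, $\Sigma_1=0$ and $\gamma\gamma^\top=1$.

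Under (b), $\bar b(\cdot,u)-\bar b(\cdot,u_0)$ is locally a smooth combination of the $\Sigma_i$ and the $\Sigma_{ij}-\Sigma_{ji}$. It can be absorbed into $\beta$ and the antisymmetric part of $A$. So the generators have the form given by (S), with $\Sigma_0=\bar b(\cdot,u_0)$, and Theorem 4.1 applies. Continuous derivatives along smooth flows are distributional derivatives, so the system is regularizing.

*Step 2: necessity.* We choose a function $y$, an order $j\in\{1,2\}$, and a continuous function $c$ on $U$ that vanishes somewhere but not at some $u_2$.

Suppose that (a) fails at $\mathbf x_0$. There are $u_1,u_2$ and $\nu$ with $\nu^\top\sigma(\mathbf x_0,u_1)=0\ne\nu^\top\sigma(\mathbf x_0,u_2)$. Put
$$j=2,\qquad y=\nu\cdot(x-x_0),\qquad c(u)=\tfrac12|\nu^\top\sigma(\mathbf x_0,u)|^2 .$$

Suppose instead that (a) holds in $O$ and (b) fails at $(\mathbf x_0,u_2)$. Take $\nu\perp\mathcal D_2^{u_0}(\mathbf x_0)$ such that
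$$c(u):=\nu\cdot\big(\bar b(\mathbf x_0,u)-\bar b(\mathbf x_0,u_0)\big)$$
does not vanish at $u_2$, and put $j=1$. Let $y$ be a quadratic function of $\mathbf x$ satisfying, at $\mathbf x_0$,
$$y=0,\qquad Dy=\nu,\qquad y_t=-\nu\cdot\bar b(\mathbf x_0,u_0),\qquad D_{\mathbf x}(\mathcal X_iy)=0 .$$
The last condition prescribes the Hessian of $y$ on a basis of $\mathcal D^{u_0}(\mathbf x_0)$. It is compatible with symmetry because $\nu\cdot(\Sigma_{ik}-\Sigma_{ki})(\mathbf x_0)=0$. In this case $\mathcal Xy=O(|\mathbf x-\mathbf x_0|^2)$ and $\mathcal X^2y=O(|\mathbf x-\mathbf x_0|)$.

In both cases take $\phi\in C_c^\infty(-1,1)$ with $|\phi^{(j)}|\le1$ and $\phi^{(j)}(0)\ne0$. For small $\varepsilon\ge0$, put
$$\rho=(|\mathbf x-\mathbf x_0|^2+\varepsilon^2)^{1/2},\qquad W_\varepsilon=\rho^{3j}\phi(y/\rho^3),$$
with $W_0(\mathbf x_0)=0$. The derivatives of order $k$ of $(y,\varpi)\mapsto\varpi^j\phi(y/\varpi)$ are $O(\varpi^{j-k})$. So the $W_\varepsilon$ are uniformly Lipschitz near $\mathbf x_0$.

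If $j=2$, the first derivatives of $W_\varepsilon$ are $O(\rho^3)$, and $D^2W_\varepsilon=\phi''\nu\nu^\top+O(\rho^2)$. If $j=1$, then $\mathcal XW_\varepsilon=O(\rho^2)$ and $\mathcal X^2W_\varepsilon=O(\rho)$, and we use (4.7). Either way, uniformly in $u$ and $\varepsilon$,
$$\mathcal L^uW_\varepsilon=c(u)\,\phi^{(j)}(y/\rho^3)+O(\rho).\tag{4.8}$$

Since $c$ vanishes somewhere, $m_\varepsilon:=\min_u[\mathcal L^uW_\varepsilon+|c(u)|]$ is $O(\rho)$. Set $m_0(\mathbf x_0)=0$. Away from $\mathbf x_0$, the local Lipschitz constant of $m_0$ is $O(\rho^{-6})$. Together these bounds show that $m_0$ is $\frac17$-Hölder.

Moreover, $W_\varepsilon\to W_0$ and $m_\varepsilon\to m_0$ uniformly. By stability [7], $W_0$ is a viscosity solution for the cost $f=|c(u)|-m_0(\mathbf x)$.

By (4.8), as $\mathbf x\to\mathbf x_0$, the function $\mathcal L^{u_2}W_0$ tends to $c(u_2)\phi^{(j)}(0)\ne0$ along $\{y=0\}$. It tends to $0$ along a transversal line. So the system is not regularizing. ∎

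**Remark 4.2.** The costs constructed here are Hölder in $x$, and we do not claim that they are Lipschitz. Example 6.3 shows a failure with data satisfying (H1) and (H2).

## 5. Stochastic Verification Theorem

We return to Problem (RC)$_{t,x}$ and assume (H1), (H2) and (S).

**Lemma 5.1.** *Let $\tau_1\le\tau_2$ be stopping times. Suppose that, on $\{\tau_1<\tau_2\}$, the path $(s,X(s))$ stays in a fixed compact subset of $\mathcal C$ for $s\in[\tau_1,\tau_2]$. Then on this interval*
$$dV(s,X(s))=\big(\mathcal X_0V+\beta\cdot\mathcal XV+A:\mathcal X^2V\big)ds+\gamma^\top\mathcal XV\cdot dB .$$

*Proof.* Take a uniform partition $(t_k)$ of mesh $\Delta$, and put $s_k=(t_k\vee\tau_1)\wedge\tau_2$. On $[s_k,s_{k+1}]$ define
$$\xi(s)=\int_{s_k}^s(\beta\,dr+\gamma\,dB),\qquad\mathsf S(s)=\int_{s_k}^s(\xi\,d\xi^\top+A\,dr).$$
Since $A+A^\top=\gamma\gamma^\top$, the symmetric part of $\mathsf S$ is $\frac12\xi\xi^\top$. So $(\xi,\mathsf S)$ determines a point $g(s)\in\mathbb G$.

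Let $e=X(s)-\psi(s-s_k,g(s))$, with base point $(s_k,X(s_k))$. A superscript $k$ denotes evaluation at that point. Then
$$de=\Big[\Sigma_0-\Sigma_0^k+\sum A_{ij}(\Sigma_{ij}-\Sigma^k_{ij})\Big]ds+\sum_j\Big[\Sigma_j-\Sigma_j^k-\sum_i\xi_i\Sigma_{ij}^k\Big]d\xi_j .$$
We apply the Burkholder-Davis-Gundy inequality three times. In every $L^p$, $\xi$ and $X-X(s_k)$ are $O(\Delta^{1/2})$. Next, $\mathsf S$ and $X-X(s_k)-\Sigma^k\xi$ are $O(\Delta)$. Finally, $e=O(\Delta^{3/2})$.

Formula (4.5) applies outside an event whose probability is smaller than any power of $\Delta$. Since $V$ is Lipschitz in $x$, its increment over $[s_k,s_{k+1}]$ equals
$$(\mathcal X_0V)^k(s_{k+1}-s_k)+(\mathcal XV)^k\cdot\xi(s_{k+1})+(\mathcal X^2V)^k:\mathsf S(s_{k+1})$$
up to $O(\Delta^{1+\alpha/2})$ in $L^1$. Sum over $k$. The terms $\int\xi\,d\xi^\top$ contribute $O(\Delta^{1/2})$ in $L^2$. The other terms converge to the stated integrals, because the derivatives are continuous. ∎

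**Theorem 5.1.** *Assume (H1), (H2) and (S). Let $(t,x)\in[0,T)\times\mathbb R^n$ and $u(\cdot)\in\mathcal U_{t,T}$, and put*
$$\tau=\inf\{s\ge t:V(s,X(s))=h(s,X(s))\}\wedge T .$$
*Then $u(\cdot)$ is optimal for Problem (RC)$_{t,x}$ if and only if*
$$\mathcal H(s,X(s),u(s))=0\quad\text{for a.e. }s\in(t,\tau),\ \text{a.s.}\tag{5.1}$$
*In that case $Y=V(\cdot,X)$ and $K=0$ on $[t,\tau]$, and $Z=\gamma^\top\mathcal XV(\cdot,X)$ a.e. on this interval.*

*Proof.* Put $\bar Y=V(\cdot,X)$ and, on $(t,\tau)$, $\bar Z=\gamma^\top\mathcal XV(\cdot,X)$. By (4.5), $\bar Z\cdot v$ is the derivative of $V$ in the direction $\sigma v$, for each $v\in\mathbb R^d$. Hence $|\bar Z|\le C|\sigma|$, and $\bar Z$ is square integrable.

Exhaust $(t,\tau)$ by intervals as in Lemma 5.1, and use monotone convergence for $\mathcal H\ge0$. We obtain
$$\bar Y(s)=\bar Y(\tau)+\int_s^\tau\big[f(r,X,\bar Y,\bar Z,u)-\mathcal H(r,X,u)\big]dr-\int_s^\tau\bar Z\,dB .$$
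In particular, $\int_t^\tau\mathcal H\,dr\in L^2$.

Write $f(Y,Z)-f(\bar Y,\bar Z)=\mu(Y-\bar Y)+\nu\cdot(Z-\bar Z)$ with bounded processes $\mu,\nu$. Let $\mathcal E>0$ solve $d\mathcal E=\mathcal E(\mu\,ds+\nu\cdot dB)$ with $\mathcal E(t)=1$. For every stopping time $\vartheta\in[t,\tau]$,
$$J(t,x;u(\cdot))-V(t,x)=\mathbb E\Big[\mathcal E(\vartheta)(Y-\bar Y)(\vartheta)+\int_t^\vartheta\mathcal E\,(\mathcal H\,dr-dK)\,\Big|\,\mathcal F_t\Big].\tag{5.2}$$
By Lemma 2.1, $\bar Y\le Y\le h(\cdot,X)$ and $\bar Y(T)=Y(T)$. Hence $Y(\tau)=\bar Y(\tau)$.

Suppose that (5.1) holds. With $\vartheta=\tau$, formula (5.2) gives $J\le V$. So $u(\cdot)$ is optimal and $K(\tau)=0$. Uniqueness for BSDEs then gives $(Y,Z)=(\bar Y,\bar Z)$ on $[t,\tau]$.

Conversely, let $u(\cdot)$ be optimal, and take $\vartheta=\inf\{s\ge t:Y(s)=h(s,X(s))\}\wedge T$. Then $\vartheta\le\tau$ and $K(\vartheta)=0$. The two remaining terms in (5.2) are nonnegative, so both vanish. Thus $\mathcal H=0$ a.e. on $(t,\vartheta)$ and $\bar Y(\vartheta)=Y(\vartheta)$. The last identity forces $\vartheta=\tau$. ∎

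As in [18], a Borel map $\mathbf u:[0,T]\times\mathbb R^n\to U$ is an *admissible feedback law* if the closed-loop system has a unique adapted solution from every initial pair.

**Corollary 5.1.** *Assume (H1), (H2) and (S). An admissible feedback law satisfying $\mathbf u(\mathbf x)\in\operatorname{argmin}\mathcal H(\mathbf x,\cdot)$ for all $\mathbf x\in\mathcal C$ is optimal from every initial pair. For admissible laws that are continuous on $\mathcal C$, this condition is also necessary.*

*Proof.* Sufficiency follows from Theorem 5.1. For necessity, start at $(t,x)\in\mathcal C$ and let $s\downarrow t$ in (5.1). ∎

## 6. Examples

**Example 6.1.** Let $U$ be a compact set of invertible $2\times2$ matrices, and let $\phi\in C^2(\mathbb R)$ be Lipschitz. Consider
$$d(X_1,X_2)^\top=u\,dB,\qquad dX_3=\phi(X_1)\,dX_2 .$$
Here $X_3$ is the gain from holding $\phi(X_1)$ units of $X_2$, with controlled volatilities and correlation.

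Take $\Sigma_0=0$, $\Sigma_1=e_1$, $\Sigma_2=e_2+\phi(x_1)e_3$, $\gamma=u$ and $\beta=0$. Let $A$ be lower triangular with $A+A^\top=uu^\top$. The only nonzero $\Sigma_{ij}$ is $\Sigma_{12}=\phi'e_3$, so (S)(i) holds.

Theorems 4.2 and 5.1 therefore apply to all costs satisfying (H2) and (S)(ii). The function $\phi'$ may vanish to infinite order on any closed set, and Hörmander's condition fails on that set.

**Example 6.2.** Let $U=[1,2]$, $dX_1=u\,dB$ and $dX_2=0$. With $y=(x_1-|x_2|)^+$, take
$$h=0,\qquad\Phi=-\log\cosh y,\qquad f=2\cosh^{-2}y .$$
Since $f$ does not depend on $(Y,Z)$, the cost is the value of an optimal stopping problem [9]. The function $\Phi$ is $C^{1,1}$ in $x_1$. The process $\Phi(X)+\int f\,ds$ is a submartingale for every control. For $u\equiv2$ it is a martingale until $y$ reaches $0$. Hence $V(t,\cdot)=\Phi$.

In $\mathcal C$ we have $\mathcal H=(2-u^2/2)\cosh^{-2}y$. By Theorem 5.1, the optimal controls are exactly those equal to $2$ a.e. before $\tau$.

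The derivative $\partial_1^2V$ jumps from $0$ to $-1$ across the free boundary. So boundedness in Theorem 4.2(ii) cannot be improved to continuity across that boundary.

On $\{x_2=0<x_1\}$, $V$ has a convex kink and its superdifferential is empty. A trajectory starting in this set stays there until $\tau$. Neither verification theorem of [18] applies to it.

**Example 6.3.** Let $U=[-2,2]$ and
$$dX_1=dB,\qquad dX_2=(\tanh X_1+u)\,ds,$$
with $f=|\tanh x_1+u|$, $\Phi=-|x_2|$ and $h=1$. Then (H1) and (H2) hold, and every $\mathcal L^u$ satisfies the parabolic Hörmander condition.

The running cost is $|\dot X_2|$, so $J\ge-|x_2|$, with equality for $u=-\tanh X_1$. Thus $V=-|x_2|$, and
$$\mathcal L^uV=-(\tanh x_1+u)\operatorname{sgn}x_2$$
is discontinuous inside $\mathcal C$. This agrees with Theorem 4.3, because the control moves the drift outside $\mathcal D_2^u=\mathbb Re_1$.
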